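\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathscr{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\opt}[1]{\widehat{#1}}
\newcommand{\lopt}{\lambda_{\mathrm{opt}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{Exact linear rates for single-loop bilevel methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

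\begin{document}
\maketitle

\begin{abstract}
Single-loop methods for bilevel optimisation advance the inner problem and its adjoint equation by one step for each outer forward-backward step. They are known to converge linearly when the two solvers satisfy tracking inequalities and the outer step is short enough. We determine their exact worst-case rate, for every step length and all values of the tracking constants. This gives the exact range of convergent step lengths, and the best step length. The outer regulariser can be any proper, convex, lower semicontinuous function, and strong convexity is only needed on a set that the regulariser identifies. We also show that no inertial outer method with constant coefficients can improve the optimised rate by more than an explicit factor, which is close to one for slowly converging inner and adjoint solvers.
\end{abstract}

\section{Introduction}

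Regularisation weights and sampling patterns for inverse imaging problems can be fitted to training data by bilevel optimisation \cite{DS,KP,Sherry}. This leads to problems of the form
\begin{equation}\label{eq:problem}
  \min_{\alpha\in\A}~\Phi(\alpha):=F(\alpha)+R(\alpha),
  \qquad F:=J\circ S_u,
  \qquad G(S_u(\alpha);\alpha)=0,
\end{equation}
where $\A$ and $U$ are Hilbert spaces. The reconstruction $S_u(\alpha)\in U$ is determined by the optimality condition $G=0$ of an inner problem, $J$ measures its quality, and $R$ is a convex, typically nonsmooth, regulariser.

Each evaluation of $\nabla F$ costs a full reconstruction and the solution of an adjoint equation. Single-loop methods replace both by one warm-started step of an iterative solver. Building on \cite{SV24,JV}, Suonperä and Valkonen \cite{SV} reduced the requirements on these solvers to two \emph{tracking inequalities}, which they verified for forward-backward and primal-dual inner steps, and for several linear system splittings. Their main result \cite[Theorem 2.12]{SV} is the linear convergence of the resulting method, BATA, to a solution near which $F$ is $\gamma$-strongly convex with an $L$-Lipschitz gradient. It needs a “prox-contractivity” property of $R$, initial inner and adjoint errors that are small relative to the initial outer error, and a step length $\sigma$ that is, in particular, below $2\gamma/L^2$.

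The closest later work is that of Dizon and Valkonen \cite{DV}, on which the nonsmooth theory of \cite{SV26} also rests. They treat general outer methods in normed spaces, let the initial errors enter only through a constant, and summarise the tracking inequalities by a single gain, which plays the role of our $\varsigma$ below. The combination $L+2\varsigma$ already appears in their descent inequality \cite[(3.6)]{DV}. Their three-point inequality \cite[(3.8)]{DV}, which exploits second-order growth, instead adds to $L$ a term of the order $\varsigma^2/\gamma$. Like the estimates of \cite{SV}, it thus leads to an iteration count that is quadratic in $1/\gamma$. For $R=0$ and specific solvers, sufficient conditions for linear convergence have been obtained from the Polyak--{\L}ojasiewicz inequality \cite{Dagreou}, from the small-gain theorem \cite{LPCW}, and, for linear inverse problems, from eigenvalue estimates \cite{BHV}. To our knowledge, the true rate under the tracking inequalities has not been determined.

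We determine it here. The tracking constants combine into an explicit rational function $H$, given in \eqref{eq:H}, and \emph{the worst-case rate of BATA is the least $\lambda$ for which}
\begin{equation}\label{eq:sandwich}
  \frac{L}{1+\lambda}+H(\lambda)\;\le\;\frac1\sigma\;\le\;\frac{\gamma}{1-\lambda}-H(\lambda).
\end{equation}
With $\varsigma:=H(1)$, local linear convergence is therefore guaranteed if and only if $\sigma(L+2\varsigma)<2$. The best step length gains a constant factor in accuracy every $(L+4\varsigma)/(2\gamma)$ iterations, up to an additive term that depends only on the contraction factors of the solvers. We need neither prox-contractivity nor relative initialisation, and we only require strong convexity on a convex set that $R$ identifies, such as the active face of a sparsity regulariser.

For $H=0$, the condition \eqref{eq:sandwich} gives the rate $\max\{1-\sigma\gamma,\sigma L-1\}$ of exact forward-backward splitting, whose square Taylor, Hendrickx and Glineur \cite{THG} showed to be the contraction factor of the function values. Exact rates are also known for $R=0$ when the error is at most a fixed fraction of the current gradient \cite{dKGT,Gannot}. We follow \cite{THG,dKGT} in working with function values, but meet two further difficulties. Tracking errors depend on the entire history of the iterates. Moreover, we only control $F$ on a convex subset of $\dom R$, and on convex subsets the interpolation inequalities behind those results can fail \cite{Drori}.

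In Section~\ref{sec:upper} we prove convergence at the rate given by \eqref{eq:sandwich}, and optimise the step length. The proof rests on a sharp three-point estimate on arbitrary convex sets, which we defer to Appendix~\ref{sec:three-point}. In Section~\ref{sec:lower} we show that the rate is attained, and bound what inertia can add.

\subsection*{Notation and basic concepts}

We write $\mathbb{L}(U;\A)$ for the bounded linear operators from $U$ to $\A$, and $B(x,r)$ for a closed ball. The gradient of $S_u$ is $\nabla S_u(\alpha):=S_u'(\alpha)^*\in\mathbb{L}(U;\A)$, so that $\nabla F(\alpha)=\nabla S_u(\alpha)\nabla J(S_u(\alpha))$. We fix a self-adjoint, positive, and boundedly invertible $Q\in\mathbb{L}(U;U)$, and set $\norm{u}_Q:=\norm{Q^{1/2}u}$ and $\norm{p}_{Q^{-1}}:=\norm{pQ^{-1/2}}$. Then $\norm{pu}\le\norm{p}_{Q^{-1}}\norm{u}_Q$. The proximal map $\prox_{\sigma R}=(\mathrm{Id}+\sigma\partial R)^{-1}$ is nonexpansive.

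We say that $F$ has \emph{curvature in $[\gamma,L]$} on a convex set $\Omega$ if it is continuously differentiable there, and both $F-\frac\gamma2\norm{\cdot}^2$ and $\frac L2\norm{\cdot}^2-F$ are convex on $\Omega$. This holds when $F$ is $\gamma$-strongly convex and $\nabla F$ is $L$-Lipschitz on $\Omega$. We write
\[
  D_F(y,x):=F(y)-F(x)-\iprod{\nabla F(x)}{y-x}.
\]
Following \cite{DL}, a set $\M$ is \emph{identifiable} for $R$ at $\opt\alpha$ for $\opt q\in\partial R(\opt\alpha)$ if $\alpha\in\M$ whenever $q\in\partial R(\alpha)$ and $(\alpha,q)$ is close enough to $(\opt\alpha,\opt q)$. In particular, $\opt\alpha\in\M$. The set $\dom R$ is always identifiable.

\section{The rate of the tracking approach}
\label{sec:upper}

We recall the algorithm in Section~\ref{sec:algorithm}, and state our assumptions and the rate in Section~\ref{sec:assumptions}. The convergence proof is in Section~\ref{sec:convergence}. In Section~\ref{sec:step} we choose the step length and compare with \cite{SV}.

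\subsection{Algorithm}
\label{sec:algorithm}

Throughout, $R:\A\to\R\cup\{\infty\}$ is convex, proper, and lower semicontinuous, $J:U\to\R$ is Fréchet differentiable, and $\opt\alpha$ is a critical point of \eqref{eq:problem}:
\begin{equation}\label{eq:oc}
  \opt q:=-\nabla F(\opt\alpha)\in\partial R(\opt\alpha).
\end{equation}
We set $\opt u:=S_u(\opt\alpha)$ and $\opt p:=\nabla S_u(\opt\alpha)$.

\begin{algorithm}[BATA \cite{SV}]\label{alg:bata}
Given $\sigma>0$ and $(u^0,p^0,\alpha^0)\in U\times\mathbb{L}(U;\A)\times\dom R$, repeat for $k=0,1,\ldots$:
\begin{enumerate}[nosep]
  \item Update $u^k$ to an estimate $u^{k+1}$ of $S_u(\alpha^k)$ with an inner algorithm.
  \item Update $p^k$ to an estimate $p^{k+1}$ of $\nabla S_u(\alpha^k)$ with an adjoint algorithm.
  \item Set $g^k:=p^{k+1}\nabla J(u^{k+1})$ and $\alpha^{k+1}:=\prox_{\sigma R}(\alpha^k-\sigma g^k)$.
\end{enumerate}
\end{algorithm}

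We denote the inner error, the adjoint error, and the length of the outer step by
\[
  a_k:=\norm{u^{k+1}-S_u(\alpha^k)}_Q,\qquad
  b_k:=\norm{p^{k+1}-\nabla S_u(\alpha^k)}_{Q^{-1}},\qquad
  d_k:=\norm{\alpha^{k+1}-\alpha^k}.
\]
For constants $\kappa_u,\kappa_p>1$ and $\pi_u,\pi_p,C_S>0$, the \emph{tracking inequalities} at an index $k\ge1$ are\footnote{These are the inequalities that \cite[Assumption 2.2\,(ii),(iii)]{SV} provide and that the proofs there use. The listing of the algorithm in \cite{SV} has $\alpha^k$ in place of $\alpha^{k-1}$ within the term $b_{k-1}$.}
\begin{subequations}\label{eq:tracking}
\begin{align}
  \kappa_u a_k&\le a_{k-1}+\pi_u d_{k-1},\label{eq:track-u}\\
  \kappa_p b_k&\le b_{k-1}+C_S a_k+\pi_p d_{k-1}.\label{eq:track-p}
\end{align}
\end{subequations}
We also write
\[
  e^k:=g^k-\nabla F(\alpha^k),\qquad
  V_k:=\Phi(\alpha^k)-\Phi(\opt\alpha),\qquad
  E_k:=\norm{\alpha^k-\opt\alpha}+a_k+b_k.
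\]
In implicit form, the outer step is
\begin{equation}\label{eq:implicit}
  q^{k+1}:=-\sigma^{-1}(\alpha^{k+1}-\alpha^k)-\nabla F(\alpha^k)-e^k\in\partial R(\alpha^{k+1}).
\end{equation}

\subsection{Assumptions}
\label{sec:assumptions}

\begin{assumption}\label{ass:main}
For some $r>0$ and $\A_r:=B(\opt\alpha,r)\cap\dom R$, the following hold.
\begin{enumerate}[label=(\roman*)]
  \item\label{it:smooth}
  On $\A_r$, the mapping $S_u$ is continuously differentiable and $\nabla F$ is Lipschitz. Near $\opt u$, the gradient $\nabla J$ is Lipschitz. The constants $c_u,c_p>0$ satisfy $\norm{\nabla J(\opt u)}_Q\le c_p$ and
  \[
    \norm{\opt p\,(\nabla J(u)-\nabla J(u'))}\le c_u\norm{u-u'}_Q
    \quad\text{for $u,u'$ near $\opt u$}.
  \]
  \item\label{it:track}
  If $k\ge1$ and $\alpha^{k-1},\alpha^k\in\A_r$, then \eqref{eq:track-u} holds when $\norm{u^k-\opt u}_Q\le r$, and \eqref{eq:track-p} holds when $\norm{u^{k+1}-\opt u}_Q\le r$.
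  \item\label{it:growth}
  A convex set $\M\subset\dom R$ is identifiable for $R$ at $\opt\alpha$ for $\opt q$, and $F$ has curvature in $[\gamma,L]$ on $\Omega:=\M\cap B(\opt\alpha,r)$, where $0<\gamma\le L$.
\end{enumerate}
Under this assumption we set $E_k:=\infty$ when $\alpha^k\notin\A_r$.
\end{assumption}

\begin{remark}[Interpretation]
With $\M=\dom R$, these conditions follow from items (i)--(iv) of \cite[Assumption 2.2]{SV}, without the convexity of $J$ or the prox-contractivity of $R$. A smaller $\M$ weakens \ref{it:growth} and improves its constants. For example, let $R$ be $\beta\norm{\cdot}_1$ plus the indicator function of $[0,\infty)^n$. Since $q\in\partial R(\alpha)$ and $q_i<\beta$ force $\alpha_i=0$, we can take
\[
  \M=\{\alpha\ge0\mid \alpha_i=0\text{ whenever }\opt q_i<\beta\}.
\]
Then $F$ may be nonconvex in the coordinates that $R$ switches off. The hypotheses of \cite{SV} exclude the existence of such coordinates.
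\end{remark}

Let $\rho:=\max\{\kappa_u^{-1},\kappa_p^{-1}\}<1$. For $\lambda>\rho$, we define the \emph{tracking gains}
\begin{equation}\label{eq:H}
  H_u(\lambda):=\frac{\pi_u}{\kappa_u\lambda-1},\qquad
  H_p(\lambda):=\frac{\pi_p+C_S\lambda H_u(\lambda)}{\kappa_p\lambda-1},\qquad
  H:=c_uH_u+c_pH_p,
\end{equation}
and put $\varsigma:=H(1)$. As $\lambda H_u(\lambda)$ is decreasing, $H$ decreases strictly from $\infty$ to $0$ on $(\rho,\infty)$. Hence there are unique $\lambda_+\in(\rho,1)$ and $\lambda_-\in(\rho,\infty)$ with
\begin{equation}\label{eq:roots}
  \frac{\gamma}{1-\lambda_+}-H(\lambda_+)=\frac1\sigma=\frac{L}{1+\lambda_-}+H(\lambda_-).
\end{equation}
Our rate is
\[
  \lambda_*:=\max\{\lambda_+,\lambda_-\}.
\]
By monotonicity, a number $\lambda\in(\rho,1)$ satisfies \eqref{eq:sandwich} if and only if $\lambda\ge\lambda_*$, and both inequalities are strict if $\lambda>\lambda_*$. Moreover,
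\begin{equation}\label{eq:threshold}
  \lambda_*<1\iff\sigma(L+2\varsigma)<2.
\end{equation}

\subsection{Convergence analysis}
\label{sec:convergence}

The first three lemmas do not need all of Assumption~\ref{ass:main}. In them, $\Omega\subset\dom R$ can be any convex set that contains $\opt\alpha$ and on which $F$ has curvature in $[\gamma,L]$. By \eqref{eq:oc},
\begin{equation}\label{eq:growth}
  V_k\ge\tfrac\gamma2\norm{\alpha^k-\opt\alpha}^2\quad\text{if }\alpha^k\in\Omega.
\end{equation}
We abbreviate $\varepsilon_k:=c_ua_k+c_pb_k$, and omit the argument $\lambda$ of the gains.

We first bound the tracking errors by the outer steps in an exponentially weighted sum of squares. Bounds of this type are used in \cite{DV} and, as integral quadratic constraints, in \cite{LRP}. We need the best constant.

\begin{lemma}\label{lem:gain}
Let $\lambda>\rho$, and suppose that \eqref{eq:tracking} holds for $1\le k\le n$. Set
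\[
  \bar a_k:=\frac{a_k}{\lambda^kH_u},\quad
  \bar b_k:=\frac{b_k}{\lambda^kH_p},\quad
  \bar d_k:=\frac{d_k}{\lambda^k},\quad
  t_u:=\frac1{\kappa_u\lambda},\quad
  t_p:=\frac1{\kappa_p\lambda},
\]
and $I_0:=\bar a_0^2/(1-t_u)+\bar b_0^2/(1-t_p)$. Then
\begin{gather}
  \max\{\bar a_n,\bar b_n\}\le\max\{\bar a_0,\bar b_0,\bar d_0,\ldots,\bar d_{n-1}\},\label{eq:sup}\\
  \sum_{k=0}^{n}\lambda^{-2k}\varepsilon_k^2\le H^2\Bigl(I_0+\sum_{k=0}^{n-1}\lambda^{-2k}d_k^2\Bigr).\label{eq:l2}
\end{gather}
\end{lemma}

\begin{proof}
Let $\vartheta:=C_S\lambda H_u/(\pi_p+C_S\lambda H_u)\in(0,1)$. Dividing \eqref{eq:track-u} by $\kappa_u\lambda^kH_u$ and \eqref{eq:track-p} by $\kappa_p\lambda^kH_p$, we get from \eqref{eq:H} that
\[
  \bar a_k\le t_u\bar a_{k-1}+(1-t_u)\bar d_{k-1},
  \qquad
  \bar b_k\le t_p\bar b_{k-1}+(1-t_p)\bigl[\vartheta\bar a_k+(1-\vartheta)\bar d_{k-1}\bigr].
\]
The right-hand sides are convex combinations, so \eqref{eq:sup} follows by induction. By Jensen's inequality, the squares satisfy the same two inequalities. Summing these over $k$, with $\Sigma:=\sum_{k<n}\bar d_k^2$, gives
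\[
  \sum_{k=0}^n\bar a_k^2\le\frac{\bar a_0^2}{1-t_u}+\Sigma,
  \qquad
  \sum_{k=0}^n\bar b_k^2\le\frac{\bar b_0^2}{1-t_p}+\vartheta\sum_{k=0}^n\bar a_k^2+(1-\vartheta)\Sigma.
\]
Thus both sums are at most $I_0+\Sigma$. Finally, $\lambda^{-k}\varepsilon_k/H=(c_uH_u\bar a_k+c_pH_p\bar b_k)/H$ is again a convex combination, so Jensen's inequality yields \eqref{eq:l2}.
\end{proof}

The next lemma shows that the function values contract by $\lambda^2$, up to a term of exactly the form that Lemma~\ref{lem:gain} controls.

\begin{lemma}\label{lem:step}
Let $\lambda\in(\rho,1)$ satisfy \eqref{eq:sandwich}. If $\alpha^k,\alpha^{k+1}\in\Omega$, then
\begin{equation}\label{eq:step}
  V_{k+1}\le\lambda^2V_k+\frac{\lambda}{2H}\bigl(\norm{e^k}^2-H^2d_k^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Define $X,Z\in\A$ by
\[
  \alpha^{k+1}-\alpha^k=X+Z
  \quad\text{and}\quad
  \opt\alpha-\alpha^k=\frac{X}{1+\lambda}+\frac{Z}{1-\lambda}.
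\]
Then $w:=\alpha^{k+1}-\lambda^2\alpha^k-(1-\lambda^2)\opt\alpha=\lambda(X-Z)$. We use the subgradient inequality for $q^{k+1}$ at $\alpha^k$ and $\opt\alpha$, with the weights $\lambda^2$ and $1-\lambda^2$, and expand $F$ around $\alpha^k$. This gives
\begin{align*}
  R(\alpha^{k+1})-\lambda^2R(\alpha^k)-(1-\lambda^2)R(\opt\alpha)&\le\iprod{q^{k+1}}{w},\\
  F(\alpha^{k+1})-\lambda^2F(\alpha^k)-(1-\lambda^2)F(\opt\alpha)&=\iprod{\nabla F(\alpha^k)}{w}
  +D_F(\alpha^{k+1},\alpha^k)-(1-\lambda^2)D_F(\opt\alpha,\alpha^k).
\end{align*}
We add the two lines, insert \eqref{eq:implicit}, and estimate the last two terms by Theorem~\ref{thm:three-point}. Using then \eqref{eq:sandwich} and Young's inequality, we obtain
\begin{align*}
  \frac{V_{k+1}-\lambda^2V_k}{\lambda}
  &\le\Bigl(\frac{L}{1+\lambda}-\frac1\sigma\Bigr)\norm X^2
     +\Bigl(\frac1\sigma-\frac{\gamma}{1-\lambda}\Bigr)\norm Z^2-\iprod{e^k}{X-Z}\\
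  &\le-H\bigl(\norm X^2+\norm Z^2\bigr)+\frac H2\norm{X-Z}^2+\frac{\norm{e^k}^2}{2H}\\
  &=\frac{\norm{e^k}^2}{2H}-\frac H2\norm{X+Z}^2.
\end{align*}
Since $\norm{X+Z}=d_k$, this is \eqref{eq:step}.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\lambda\in(\rho,1)$ satisfy \eqref{eq:sandwich}. If $\alpha^0,\ldots,\alpha^n\in\Omega$, and \eqref{eq:tracking} holds for $1\le k\le n$, then
\[
  \lambda^{-2n}V_n\le V_0+\frac{H}{2\lambda}I_0
  +\frac1{2\lambda H}\sum_{k=0}^{n-1}\lambda^{-2k}\bigl(\norm{e^k}^2-\varepsilon_k^2\bigr).
\]
\end{lemma}

\begin{proof}
Multiply \eqref{eq:step} by $\lambda^{-2(k+1)}$, sum over $k<n$, and apply \eqref{eq:l2}.
\end{proof}

When the constants are valid along the whole run, this already gives an explicit estimate, with no condition on the initial errors.

\begin{theorem}\label{thm:global}
Let $\sigma(L+2\varsigma)<2$. Suppose that $F$ has curvature in $[\gamma,L]$ on a convex set $\Omega\subset\dom R$ containing $\opt\alpha$ and all $\alpha^k$, that \eqref{eq:tracking} holds for all $k\ge1$, and that $\norm{e^k}\le c_ua_k+c_pb_k$ for all $k\ge0$. Then, with $I_0$ evaluated at $\lambda_*$,
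\[
  \frac\gamma2\norm{\alpha^n-\opt\alpha}^2\le V_n\le\lambda_*^{2n}\Bigl(V_0+\frac{H(\lambda_*)}{2\lambda_*}I_0\Bigr)
  \quad\text{for all }n\ge0.
\]
\end{theorem}

\begin{proof}
Take $\lambda=\lambda_*$ in Lemma~\ref{lem:sum}, and use \eqref{eq:growth}.
\end{proof}

\begin{remark}[Variants]
Theorem~\ref{thm:global} uses $a_k$ and $b_k$ only as non-negative numbers that satisfy the stated inequalities. It therefore also covers the reduced adjoints of \cite[Assumption 3.2]{DV}, when the outer variable is measured in the Hilbert norm. If $R$ is $\gamma_R$-strongly convex, we can move $\frac{\gamma_R}2\norm{\cdot}^2$ from $R$ to $F$ in \eqref{eq:implicit}. The theorem then holds with $\gamma_R$ added to each of $\gamma$, $L$, and $1/\sigma$, and only needs $\gamma+\gamma_R>0$.
\end{remark}

Our main theorem needs only the local Assumption~\ref{ass:main}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds and $\sigma(L+2\varsigma)<2$. For every $\lambda\in(\lambda_*,1)$ there are $\delta,C>0$ such that every run of Algorithm~\ref{alg:bata} with $E_0\le\delta$ satisfies
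\begin{equation}\label{eq:main}
  \alpha^{n+1}\in\M\quad\text{and}\quad
  \norm{\alpha^n-\opt\alpha}\le E_n\le C\lambda^nE_0
  \quad\text{for all }n\ge0.
\end{equation}
If $\nabla S_u$ is Lipschitz on $\A_r$, this also holds for $\lambda=\lambda_*$.
\end{theorem}

\begin{proof}
\emph{Step 1: the gradient error.} In this step and the next, $O(\cdot)$ refers to $E_k\to0$, with constants that depend neither on the run nor on $k$. With $\bar u:=S_u(\alpha^k)$, we have
\[
  e^k=p^{k+1}\bigl(\nabla J(u^{k+1})-\nabla J(\bar u)\bigr)+\bigl(p^{k+1}-\nabla S_u(\alpha^k)\bigr)\nabla J(\bar u).
\]
Both $\norm{\bar u-\opt u}_Q$ and $\norm{u^{k+1}-\opt u}_Q$ are $O(E_k)$. Let $L_J$ be a Lipschitz factor of $\nabla J$ near $\opt u$ in the $Q$-norm. For small $E_k$, Assumption~\ref{ass:main}\,\ref{it:smooth} gives
\[
  \norm{e^k}\le\bigl(c_u+L_J\norm{p^{k+1}-\opt p}_{Q^{-1}}\bigr)a_k+\bigl(c_p+L_J\norm{\bar u-\opt u}_Q\bigr)b_k.
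\]
Here $\norm{p^{k+1}-\opt p}_{Q^{-1}}\le b_k+\norm{\nabla S_u(\alpha^k)-\opt p}_{Q^{-1}}$ tends to zero with $E_k$, and is $O(E_k)$ if $\nabla S_u$ is Lipschitz.

If $\lambda>\lambda_*$, the inequalities \eqref{eq:sandwich} are strict. We then enlarge $c_u$ and $c_p$ slightly for the rest of the proof, keeping \eqref{eq:sandwich} valid, and get $\norm{e^k}\le\varepsilon_k$ for small $E_k$. If $\lambda=\lambda_*$ and $\nabla S_u$ is Lipschitz, we keep the constants, and get $\norm{e^k}\le\varepsilon_k+O(E_k^2)$.

\emph{Step 2: one iteration.} By Step 1, $\norm{e^k}=O(E_k)$. Since $\opt\alpha=\prox_{\sigma R}(\opt\alpha-\sigma\nabla F(\opt\alpha))$, the proximal map is nonexpansive, and $\nabla F$ is Lipschitz, also $\norm{\alpha^{k+1}-\opt\alpha}$ and $d_k$ are $O(E_k)$. By \eqref{eq:implicit}, so is $\norm{q^{k+1}-\opt q}$. For small $E_k$, identifiability thus gives $\alpha^{k+1}\in\Omega$, and convexity on $\Omega$ gives
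\[
  V_{k+1}\le\iprod{\nabla F(\alpha^{k+1})+q^{k+1}}{\alpha^{k+1}-\opt\alpha}=O(E_k^2).
\]
By Assumption~\ref{ass:main}\,\ref{it:track}, \eqref{eq:track-u} holds at the index $k+1$. Hence $a_{k+1}$ and $\norm{u^{k+2}-\opt u}_Q$ are $O(E_k)$. Then \eqref{eq:track-p} holds at that index as well, and $b_{k+1}=O(E_k)$.

We have shown that there are $\delta_0,K>0$ with the following property. If $E_k\le\delta_0$, then $\alpha^{k+1}\in\Omega$, \eqref{eq:tracking} holds at the index $k+1$, and
\begin{equation}\label{eq:local}
  \norm{e^k}^2\le\varepsilon_k^2+KE_k^3,\qquad E_{k+1}\le KE_k,\qquad V_{k+1}\le KE_k^2.
\end{equation}

\emph{Step 3: induction.} For a $C\ge1$ to be fixed below, take $\delta>0$ with $C\delta\le\delta_0$ and $KC^3\delta\le1-\lambda$. Suppose that $E_k\le C\lambda^kE_0$ for $0\le k\le n$, as is the case for $n=0$. Then Step 2 applies to each of these $k$, and
\[
  \sum_{k=0}^n\lambda^{-2k}KE_k^3\le\frac{KC^3E_0^3}{1-\lambda}\le E_0^2.
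\]
We apply Lemma~\ref{lem:sum} to the run that starts from the index $1$, and bound its initial terms by \eqref{eq:local} with $k=0$. This yields $V_k\le C_1\lambda^{2k}E_0^2$ for $1\le k\le n+1$. Here and below, $C_1,C_2,C_3$ do not depend on $n$, $C$, $\delta$, or the run. By \eqref{eq:growth}, we get $\norm{\alpha^k-\opt\alpha}\le C_2\lambda^kE_0$ for $0\le k\le n+1$, and hence $d_k\le2C_2\lambda^kE_0$ for $k\le n$. Now \eqref{eq:sup} shows that $a_{n+1}+b_{n+1}\le C_3\lambda^{n+1}E_0$. The choice $C:=\max\{1,C_2+C_3\}$ closes the induction.
\end{proof}

\begin{corollary}\label{cor:root}
Suppose that Assumption~\ref{ass:main} holds and $\sigma(L+2\varsigma)<2$. Then every run with $\liminf_nE_n=0$ satisfies
\[
  \limsup_{n\to\infty}\bigl(\norm{\alpha^n-\opt\alpha}+\norm{u^n-\opt u}_Q+\norm{p^n-\opt p}_{Q^{-1}}^{\,\iota}\cdot\iota\bigr)^{1/n}\le\lambda_*,
\]
where $\iota=1$ if $\nabla S_u$ is Lipschitz on $\A_r$, and otherwise $\iota=0$, that is, the last term is omitted.
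\end{corollary}

\begin{proof}
Given $\lambda\in(\lambda_*,1)$, apply Theorem~\ref{thm:main} from an index at which $E_n\le\delta$. Then use that $\norm{u^{n+1}-\opt u}_Q$ and, in the Lipschitz case, $\norm{p^{n+1}-\opt p}_{Q^{-1}}$ are $O(E_n)$.
\end{proof}

\subsection{Step length selection}
\label{sec:step}

We measure a rate by $N(\lambda):=1/(1-\lambda)$. After this many iterations, $\lambda^n$ has decreased by at least the factor $\exp(-1)$.

\begin{corollary}\label{cor:opt}
The minimum of $\lambda_*$ over $\sigma>0$ is the unique root $\lopt\in(\rho,1)$ of
\begin{equation}\label{eq:opt}
  \frac{\gamma}{1-\lambda}-\frac{L}{1+\lambda}=2H(\lambda).
\end{equation}
It is attained exactly at $1/\sigma=L/(1+\lopt)+H(\lopt)$, and
\begin{equation}\label{eq:N}
  \max\Bigl\{\frac{L+4\varsigma}{2\gamma},\frac1{1-\rho}\Bigr\}\le N(\lopt)\le\frac{L+4\varsigma}{2\gamma}+\frac{2}{1-\rho}.
\end{equation}
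\end{corollary}

\begin{proof}
The difference of the two sides of \eqref{eq:opt} increases strictly from $-\infty$ to $\infty$ on $(\rho,1)$. Thus \eqref{eq:sandwich} has a solution $\sigma$ if and only if $\lambda\ge\lopt$, and for $\lambda=\lopt$ only the stated one.

Let $\lambda=\lopt$, $N=N(\lambda)$, and $x:=N(\rho)/N\in(0,1)$. By \eqref{eq:opt}, $\gamma N=L/(1+\lambda)+2H(\lambda)\ge L/2+2\varsigma$, so the lower bound holds. For $\kappa\in\{\kappa_u,\kappa_p\}$ we have $\kappa\lambda-1\ge(\kappa-1)(1-x)$, and therefore $H(\lambda)\le\varsigma/(1-x)^2$. Also $1+\lambda\ge2(1-x)^2$. Hence
\[
  N-2N(\rho)\le N(1-x)^2\le(L/2+2\varsigma)/\gamma.\qedhere
\]
\end{proof}

\begin{remark}[Comparison]\label{rem:comparison}
In the notation of \cite[Assumption 2.2]{SV}, we can take $c_u=L_{\nabla J}N_p$ and $c_p=N_{\nabla J}$. That assumption involves constants $C_u,C_p>0$ and $C_R\ge0$ with $C_\alpha:=c_uC_u+c_pC_p<\gamma$. For $t:=\sigma(C_\alpha+L+C_R)$, its step length conditions imply $\sigma<2\gamma/L^2$, $t<1$, and
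\[
  t\pi_u\le(\kappa_u-1)C_u,\qquad
  t\pi_p+C_S(C_u+t\pi_u)/\kappa_u\le(\kappa_p-1)C_p.
\]
The first inequality gives $tH_u(1)\le C_u$, and the second then $tH_p(1)\le C_p$. So $t\varsigma\le C_\alpha$, whence $\sigma\varsigma<\gamma/(\gamma+L)$. Together with $\sigma L<\min\{1,2\gamma/L\}$, this shows that
\[
  \sigma(L+2\varsigma)<\min\{2,\,4\gamma/L\}.
\]
The range \eqref{eq:threshold} therefore contains the step lengths of \cite{SV}, and is longer by at least the factor $L/(2\gamma)$. The runs treated there have $E_n\to0$, so Corollary~\ref{cor:root} applies to all of them. The rate proved in \cite{SV} exceeds $(1+\sigma\gamma)^{-1/2}$, and so has $N>2/(\sigma\gamma)>L(L+2\varsigma)/(2\gamma^2)$, in contrast to \eqref{eq:N}.

On the other hand, \cite{SV} shows that $\norm{\alpha^n-\opt\alpha}$ decreases monotonically. Without relative initialisation this cannot hold, as we may start at $\alpha^0=\opt\alpha$ with an inexact inner iterate.
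\end{remark}

\section{Lower bounds}
\label{sec:lower}

We fix arbitrary constants $0<\gamma\le L$, $\kappa_u,\kappa_p>1$, and $\pi_u,\pi_p,C_S,c_u,c_p>0$. In Section~\ref{sec:construction} we construct geometric sequences that obey the tracking inequalities. We apply them to BATA in Section~\ref{sec:sharp}, and to inertial methods in Section~\ref{sec:inertia}. These are worst-case results: a particular solver on a particular problem can do better than its tracking constants indicate.

\subsection{A general construction}
\label{sec:construction}

Let $\A=\R^2$, identified with $\C$, and let $U=\A\times\R$, $Q=\mathrm{Id}$, and $R=0$. For $\mu\in[\gamma,L]$ and $\nu:=(\mu-c_u\pi_u)/c_p$, set
\begin{equation}\label{eq:example}
  S_u(\alpha):=\Bigl(\pi_u\alpha,\frac\nu2|\alpha|^2\Bigr),\qquad
  G(u;\alpha):=u-S_u(\alpha),\qquad
  J(u):=\frac{c_u}{2\pi_u}|u_1|^2+c_pu_2.
\end{equation}
Then $J$ is convex, $F(\alpha)=\frac\mu2|\alpha|^2$, and $\opt\alpha=0$. We have $\nabla S_u(\alpha)h=\pi_uh_1+\nu h_2\alpha$, so that $\opt p\,\nabla J(u)=c_uu_1$ and $\norm{\nabla J(\opt u)}=c_p$. Thus Assumption~\ref{ass:main}\,\ref{it:smooth} and \ref{it:growth} hold with $\M=\A$, and $\nabla S_u$ is Lipschitz.

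\begin{lemma}\label{lem:geometric}
Let $z,\theta\in\C$ with $\lambda:=|z|>\rho$ and $|\theta|\le1$. For $\delta>0$, put $\alpha^k:=\delta z^k$, $\Delta_k:=(z-1)\alpha^k$, and
\[
  u^{k+1}:=S_u(\alpha^k)+(\theta H_u(\lambda)\Delta_k,0),\qquad
  p^{k+1}h:=\nabla S_u(\alpha^k)h+h_2\,\theta H_p(\lambda)\Delta_k.
\]
Then \eqref{eq:tracking} holds for all $k\ge1$, the initial error $E_0$ is proportional to $\delta$, and
\begin{equation}\label{eq:g}
  g^k=p^{k+1}\nabla J(u^{k+1})=\bigl(\mu+\theta H(\lambda)(z-1)\bigr)\alpha^k.
\end{equation}
\end{lemma}

\begin{proof}
We have $a_k=|\theta|H_ud_k$, $b_k=|\theta|H_pd_k$, and $d_k=\lambda d_{k-1}$. By \eqref{eq:H},
\[
  \kappa_u\lambda H_u=H_u+\pi_u
  \quad\text{and}\quad
  \kappa_p\lambda H_p=H_p+C_S\lambda H_u+\pi_p.
\]
Multiplying by $|\theta|d_{k-1}$ and using $|\theta|\le1$ gives \eqref{eq:tracking}. Finally,
$g^k=c_u(\pi_u\alpha^k+\theta H_u\Delta_k)+c_p(\nu\alpha^k+\theta H_p\Delta_k)$, which is \eqref{eq:g}.
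\end{proof}

\subsection{Sharpness of the rate}
\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
For every $\sigma>0$ there is a problem \eqref{eq:example} on which, for every $\delta>0$, a run of Algorithm~\ref{alg:bata} satisfies Assumption~\ref{ass:main}, has $E_0$ proportional to $\delta$, and has
\[
  \norm{\alpha^n-\opt\alpha}=\delta\lambda_*^n\quad\text{for all }n\ge0.
\]
Hence the rate in Theorems~\ref{thm:global} and \ref{thm:main} cannot be improved. If $\sigma(L+2\varsigma)\ge2$, convergence can fail for arbitrarily small initial errors.
\end{theorem}

\begin{proof}
By \eqref{eq:g}, the sequences of Lemma~\ref{lem:geometric} have $\norm{e^k}=\varepsilon_k$, and satisfy $\alpha^{k+1}=\alpha^k-\sigma g^k$ if and only if
\[
  (1-z)\bigl(\sigma^{-1}+\theta H(|z|)\bigr)=\mu.
\]
By \eqref{eq:roots}, this holds for $(\mu,z,\theta)=(\gamma,\lambda_+,1)$ and for $(\mu,z,\theta)=(L,-\lambda_-,-1)$. We take the triple with the larger $|z|$. The last claim follows from \eqref{eq:threshold}.
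\end{proof}

In \cite[Assumption 2.2]{SV}, the solvers are maps $u^{k+1}=A_u(u^k,\alpha^k)$ and $p^{k+1}=A_p(u^{k+1},p^k,\alpha^k)$ that do not see the previous outer iterate. They have to satisfy (with $Q=\mathrm{Id}$ here)
\begin{equation}\label{eq:maps}
\begin{aligned}
  \kappa_u\norm{A_u(u,\alpha)-S_u(\alpha)}&\le\norm{u-S_u(\breve\alpha)}+\pi_u\norm{\alpha-\breve\alpha},\\
  \kappa_p\norm{A_p(u,p,\alpha)-\nabla S_u(\alpha)}&\le\norm{p-\nabla S_u(\breve\alpha)}+C_S\norm{u-S_u(\alpha)}+\pi_p\norm{\alpha-\breve\alpha}
\end{aligned}
\end{equation}
for \emph{all} $\alpha$ and $\breve\alpha$ near $\opt\alpha$. This stronger requirement does not improve the worst case.

\begin{corollary}
For every $\sigma>0$, there are numbers $\lambda$ arbitrarily close to $\lambda_*$ with the following property. For some problem satisfying Assumption~\ref{ass:main}\,\ref{it:smooth} and \ref{it:growth}, and some maps satisfying \eqref{eq:maps} for all $u$, $p$, and $\alpha,\breve\alpha\in B(\opt\alpha,1)$, there are runs with arbitrarily small $E_0$ and $\norm{\alpha^n-\opt\alpha}=\lambda^n\norm{\alpha^0-\opt\alpha}>0$ for as long as $\alpha^n\in B(\opt\alpha,1)$.
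\end{corollary}

\begin{proof}
Take the runs of Theorem~\ref{thm:sharp} for the constants $(1+\eta)\kappa_u$ and $(1+\eta)\kappa_p$. Their rate $\lambda$ tends to $\lambda_*$ as $\eta\searrow0$. Let $\ell$ be a Lipschitz factor of both $S_u$ and $\nabla S_u$ on the unit ball, and put $K:=(\ell+\pi_u+\pi_p)/\eta$. Append to $S_u$ the components $(K\alpha,\frac K2|\alpha|^2)$. We let $J$ be independent of them, and give them their exact values in $u^{k+1}$ and $p^{k+1}$. This changes none of $F$, $c_u$, $c_p$, $a_k$, $b_k$, and $g^k$.

Let $k\ge1$, and let $\alpha^{k-1}$, $\alpha^k$, and $\breve\alpha$ lie in the unit ball. The new components show that $K|\breve\alpha-\alpha^{k-1}|$ is at most $\norm{u^k-S_u(\breve\alpha)}$, and at most $\norm{p^k-\nabla S_u(\breve\alpha)}$. The triangle inequality in the old components now gives
\begin{align*}
  a_{k-1}+\pi_ud_{k-1}
  &\le\norm{u^k-S_u(\breve\alpha)}+(\ell+\pi_u)|\breve\alpha-\alpha^{k-1}|+\pi_u|\alpha^k-\breve\alpha|\\
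  &\le(1+\eta)\norm{u^k-S_u(\breve\alpha)}+\pi_u|\alpha^k-\breve\alpha|.
\end{align*}
In the same way, $b_{k-1}+\pi_pd_{k-1}\le(1+\eta)\norm{p^k-\nabla S_u(\breve\alpha)}+\pi_p|\alpha^k-\breve\alpha|$. We insert these bounds into the tracking inequalities and divide by $1+\eta$. This shows that $A_u(u^k,\alpha^k):=u^{k+1}$ and $A_p(u^{k+1},p^k,\alpha^k):=p^{k+1}$ satisfy \eqref{eq:maps}. The definitions are consistent, as the outputs are functions of $\alpha^k$. On all other inputs we let the maps return $S_u(\alpha)$ and $\nabla S_u(\alpha)$. It remains to start the runs from the index $1$.
\end{proof}

\subsection{Inertial outer steps}
\label{sec:inertia}

With exact gradients, inertia reduces the iteration count from the order $L/\gamma$ to $\sqrt{L/\gamma}$. We now show that it cannot reduce the term $2\varsigma/\gamma$ in \eqref{eq:N} at all. For $R=0$, consider replacing the outer step by
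\begin{equation}\label{eq:inertial}
  \alpha^{k+1}=\alpha^k+\sum_{j=1}^m\omega_j(\alpha^{k+1-j}-\alpha^{k-j})-\sum_{j=0}^m\sigma_jg^{k-j}
  \qquad(k\ge m),
\end{equation}
with arbitrary starting values $\alpha^0,\ldots,\alpha^m$ near $\opt\alpha$. The memory $m\ge0$ and the real coefficients $\omega_j$ and $\sigma_j$ may depend on all of our constants. This includes the heavy ball method, and Nesterov's method with constant parameters, written for the points at which the gradient is evaluated.

Let $\lambda_\circ\in(\rho,1)$ be the value of $\lopt$ for $L=\gamma$, that is, the root of
\begin{equation}\label{eq:circ}
  \gamma\lambda=(1-\lambda^2)H(\lambda).
\end{equation}
The next proof adapts the interpolation argument for robust stability margins \cite{Kimura}. Such arguments were applied to exact gradient methods in \cite{UPS}.

\begin{theorem}\label{thm:inertia}
For every method \eqref{eq:inertial} and every $\delta>0$, there is a run on the problem \eqref{eq:example} with $\mu=\gamma$ that satisfies \eqref{eq:tracking}, has initial errors proportional to $\delta$, and has $\norm{\alpha^n-\opt\alpha}\ge\delta\lambda_\circ^n$ for all $n$. Moreover,
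\begin{equation}\label{eq:gap}
  \frac{2\varsigma}{\gamma}\le N(\lambda_\circ)\le N(\lopt)\le\Bigl(1+\frac{L-\gamma}{4\varsigma}\Bigr)N(\lambda_\circ).
\end{equation}
\end{theorem}

\begin{proof}
Write $\lambda=\lambda_\circ$, and define the polynomials
\[
  \varphi(z):=\sum_{j=0}^m\sigma_jz^{m-j},\qquad
  \chi(z):=(z-1)\Bigl(z^m-\sum_{j=1}^m\omega_jz^{m-j}\Bigr)+\gamma\varphi(z).
\]
By \eqref{eq:g}, the sequences of Lemma~\ref{lem:geometric} satisfy \eqref{eq:inertial} if and only if
\begin{equation}\label{eq:char}
  \chi(z)+\theta H(|z|)(z-1)\varphi(z)=0.
\end{equation}
If $\chi$ has a root with $|z|\ge\lambda$, we take this root and $\theta=0$. Otherwise, since $\chi$ has degree $m+1$, the function
\[
  f(z):=\frac{(z-\lambda^2)\varphi(z)}{\lambda\chi(z)}
\]
is holomorphic on $\{|z|\ge\lambda\}\cup\{\infty\}$. As $\chi(1)=\gamma\varphi(1)\ne0$, \eqref{eq:circ} gives $f(1)=1/H(\lambda)$. By the maximum modulus principle, $|f(z)|\ge1/H(\lambda)$ for some $z$ with $|z|=\lambda$. On this circle $|z-\lambda^2|=\lambda|z-1|$, so that $|\chi(z)|\le H(\lambda)|(z-1)\varphi(z)|$. Hence \eqref{eq:char} has a solution with $|\theta|\le1$. In both cases Lemma~\ref{lem:geometric} provides the run.

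By \eqref{eq:circ}, $\gamma N(\lambda)=(1+\lambda)H(\lambda)/\lambda\ge(1+\lambda)\varsigma/\lambda\ge2\varsigma$. From $L\ge\gamma$ and \eqref{eq:opt}, we have $\lopt\ge\lambda$. Therefore
\[
  \gamma N(\lopt)=\frac{L}{1+\lopt}+2H(\lopt)\le\frac{L}{1+\lambda}+2H(\lambda)=\gamma N(\lambda)+\frac{L-\gamma}{1+\lambda}.
\]
Dividing by $\gamma N(\lambda)$ and using $(1+\lambda)^2\ge4\lambda$ completes the proof of \eqref{eq:gap}.
\end{proof}

\begin{remark}[Interpretation]
For the solvers of \cite[Sections 3 and 4]{SV}, the constants $\pi_u$ and $\pi_p$ are Lipschitz factors of $S_u$ and $\nabla S_u$. With $c_u$ and $c_p$ as in Remark~\ref{rem:comparison}, we can then take
\[
  L\le c_u\pi_u+c_p\pi_p\le(\bar\kappa-1)\varsigma,
  \qquad\bar\kappa:=\max\{\kappa_u,\kappa_p\}.
\]
The factor in \eqref{eq:gap} is then at most $1+(\bar\kappa-1)/4$. For ill-conditioned inner problems $\bar\kappa$ is close to one, and BATA with the step length of Corollary~\ref{cor:opt} is nearly the best method of the form \eqref{eq:inertial}. Theorem~\ref{thm:inertia} does not cover coefficients that vary with $k$. Nor does it preclude acceleration with many inner steps per outer step \cite{JL}, since this changes the tracking constants.
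\end{remark}

\appendix

\section{A three-point estimate on convex sets}
\label{sec:three-point}

Here we prove the estimate behind Lemma~\ref{lem:step}. When $\Omega$ is the whole space, it can also be derived from the interpolation inequalities used in \cite{THG}. Our proof evaluates $F$ only on the triangle spanned by the three points. It uses the monotone operator of a saddle function, an idea due to Rockafellar \cite{Rockafellar}.

\begin{theorem}\label{thm:three-point}
Let $F$ have curvature in $[\gamma,L]$ on a convex subset $\Omega$ of a Hilbert space. Given $x,x^+,\opt x\in\Omega$ and $\lambda\in(0,1)$, define $X$ and $Z$ by
\[
  x^+-x=X+Z\quad\text{and}\quad\opt x-x=\frac{X}{1+\lambda}+\frac{Z}{1-\lambda}.
\]
Then
\[
  D_F(x^+,x)-(1-\lambda^2)D_F(\opt x,x)\le\lambda\Bigl(\frac{L}{1+\lambda}\norm X^2-\frac{\gamma}{1-\lambda}\norm Z^2\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\xi:=X/(1+\lambda)$, $\zeta:=Z/(1-\lambda)$, and $P:=(1+\lambda,1-\lambda)$. Let $T\subset\R^2$ be the triangle with the vertices $(0,0)$, $(1,1)$, and $P$. It has non-empty interior. The map $(s,t)\mapsto x+s\xi+t\zeta$, which need not be injective, takes these vertices to $x$, $\opt x$, and $x^+$, and so takes $T$ into $\Omega$. On $T$, define
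\[
  \psi(s,t):=D_F(x+s\xi+t\zeta,x)-\frac L2s^2\norm\xi^2-\frac\gamma2t^2\norm\zeta^2.
\]
This function is continuously differentiable, concave in $s$, and convex in $t$. It vanishes at the origin, as do its partial derivatives $\psi_s$ and $\psi_t$.

We claim that, for all $y=(s,t)$ and $y'=(s',t')$ in $T$,
\begin{equation}\label{eq:monotone}
  \bigl(\psi_t(y')-\psi_t(y)\bigr)(t'-t)\ge\bigl(\psi_s(y')-\psi_s(y)\bigr)(s'-s).
\end{equation}
Suppose first that $(s,t')$ and $(s',t)$ also lie in $T$. Convexity and concavity then give
\[
  \psi(y)+\psi_t(y)(t'-t)\le\psi(s,t')\le\psi(y')+\psi_s(y')(s-s').
\]
Adding the same inequality with $y$ and $y'$ interchanged yields \eqref{eq:monotone}. For general $y$ and $y'$ in the interior of $T$, we divide the segment between them into equal parts, short enough for the first case to apply, and sum the resulting inequalities. By continuity, \eqref{eq:monotone} extends to all of $T$.

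Let $\tau\in(0,1]$. We apply \eqref{eq:monotone} with $y'=\tau P$, first for $y=(0,0)$, and then for $y=(\tau,\tau)$, in which case $y'-y=\tau\lambda(1,-1)$. This gives
\[
  n(\tau):=(1-\lambda)\psi_t(\tau P)-(1+\lambda)\psi_s(\tau P)\ge0
  \quad\text{and}\quad
  (\psi_s+\psi_t)(\tau P)\le(\psi_s+\psi_t)(\tau,\tau).
\]
Consequently,
\begin{align*}
  \frac{d}{d\tau}\psi(\tau P)
  &=(1+\lambda)\psi_s(\tau P)+(1-\lambda)\psi_t(\tau P)\\
  &=(1-\lambda^2)(\psi_s+\psi_t)(\tau P)-\lambda n(\tau)
  \le(1-\lambda^2)\frac{d}{d\tau}\psi(\tau,\tau).
\end{align*}
Integration over $[0,1]$ gives $\psi(P)\le(1-\lambda^2)\psi(1,1)$, that is,
\[
  D_F(x^+,x)-\frac L2\norm X^2-\frac\gamma2\norm Z^2
  \le(1-\lambda^2)D_F(\opt x,x)-\frac L2\,\frac{1-\lambda}{1+\lambda}\norm X^2-\frac\gamma2\,\frac{1+\lambda}{1-\lambda}\norm Z^2.
\]
This rearranges into the claim.
\end{proof}

\end{document}
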